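\documentclass{llncs}

\RequirePackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Enc}{\mathit{Enc}}
\newcommand{\Snew}{S^{\mathrm{new}}}
\newcommand{\Sold}{S^{\mathrm{old}}}

\begin{document}

\title{The Price of Balancing Communication in Multi-party Interactive Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much each of $n$ parties must communicate when a protocol of $L=\Omega(n^2\log n)$ bits with static speaking order is simulated on a complete network, with a $\Theta(\frac1n)$ fraction of adversarial errors. Lewko and Vitercik gave a randomized compiler with load $\mathcal{O}(L/n)$ per party, for protocols that are balanced within every short window. We give a deterministic compiler for all static protocols of this length. It is not computationally efficient. Its total communication is $\mathcal{O}(L)$, and a party with noiseless load $C_i$ has load $\mathcal{O}(L/n+C_i\log n)$, which improves to $\mathcal{O}(L/n)$ in the window-balanced case. We then show that the logarithm is necessary in our model, where parties pay to send and to listen, silence cannot be detected, and the adversary sees the inputs and all traffic. There is a protocol in which all parties have equal load, yet every private-coin simulation with this resilience gives some party load $\Omega(\frac Ln\log n)$ in the worst case.
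\end{abstract}

\section{Introduction}

Shannon \cite{Sha48} showed that a message can be protected from noise at the cost of a constant factor in its length, and Schulman \cite{Sch92,Sch96} proved the same for a conversation between two parties. When there are $n$ parties, it also matters who bears the cost. A simulation may have constant overhead overall and still multiply the communication of one party by $n$.

It is not enough to share the bookkeeping evenly. A simulation recovers from errors by repeating parts of the protocol, and the adversary chooses which parts. It can force the repetition of exactly those stretches in which one particular party is busy.

In this work, we determine how much imbalance the adversary can cause. At an error rate of $\Theta(\frac1n)$, a factor of $\log n$ in the maximum load is sufficient for all long enough protocols with static speaking order, and it is necessary for some of them.

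\subsection{Prior Work in the Multiparty Setting}

Multi-party interactive coding began with the work of Rajagopalan and Schulman \cite{RS94} on stochastic noise. Jain, Kalai, and Lewko \cite{JKL15} achieved constant overhead against a $\Theta(\frac1n)$ fraction of adversarial errors, which is the best possible order. Their compiler passes all traffic through one coordinator.

The closest work to ours is that of Lewko and Vitercik \cite{LV15}, who let the parties take turns as coordinator. Their randomized compiler keeps the overhead and resilience of \cite{JKL15} and gives every party a $\Theta(\frac1n)$ share of the communication. The last guarantee is conditional. As they explain, equal totals in the noiseless protocol are not enough for their argument, since the choice of what to simulate again can itself create an imbalance. They establish the guarantee for protocols that proceed in balanced rounds or windows \cite[Section 2.4]{LV15}.

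Other work has treated general topologies. Hoza and Schulman \cite{HS16} tolerate an $\Omega(\frac1n)$ fraction of errors for protocols that use every link in every round, with logarithmic overhead in total communication. Gelles, Kalai, and Ramnarayan \cite{GKR19} give an efficient scheme with constant overhead that tolerates an $\Omega(\frac1{m\log m})$ fraction of errors on a network with $m$ links. Neither result preserves the loads of individual parties.

\subsection{Our Results}

Let $\pi$ be a protocol with static speaking order that consists of $L$ one-bit messages. Let $C_i$ be the number of messages that party $P_i$ sends or receives. Let $\beta_i$ be the largest number that it sends or receives among any $n$ consecutive messages. In a simulation, the \emph{load} of a party is the number of bits that it sends or listens for, and the \emph{total communication} is the sum of the loads. Section \ref{sec:model} gives the model in full.

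\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $2\le K\le n$ be integers, and let $\pi$ be an $n$-party protocol with static speaking order and $L\ge Kn^2\log n$. Then there is a deterministic protocol $\tilde\pi$ on the complete network, with at most $cL$ rounds, such that in every execution with at most $\frac{L}{136K^2n}$ errors:
\begin{enumerate}
\item Every party outputs its correct view of $\pi$.
\item The total communication is at most $cL$.
\item The load of each party $P_i$ is at most
\[c\left(\frac Ln+\min\left\{C_i\,\frac{\log n}{\log K},\ \beta_i\,\frac Ln\right\}\right).\]
\end{enumerate}
\end{theorem}

Taking $K=2$ gives resilience $\Theta(\frac1n)$. Suppose that $\pi$ consists of windows of $\Theta(n)$ messages and that each party takes part in $\mathcal{O}(1)$ messages per window, as in the analysis of \cite{LV15}. Then $\beta_i=\mathcal{O}(1)$, and we obtain the guarantees of \cite{LV15} with no randomness and no probability of failure. The assumption on $L$ is implicit there too, since one turn as their coordinator costs $\Omega(n\log n)$ bits. For an arbitrary speaking order, balanced or not, we obtain load $\mathcal{O}(L/n+C_i\log n)$. Our second theorem shows that this logarithm cannot be improved.

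\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ such that, for all sufficiently large $n$ and all integers $\lambda\ge12\log n$, some $n$-party protocol $\pi$ with static speaking order, $L=\Theta(n^2\lambda)$, and $C_i=2L/n$ for all $i$ has the following property.

Let $2\le K\le n^{1/10}$ and $\Gamma\ge L$, and let $\tilde\pi$ be a private-coin protocol in the model of Section \ref{sec:model}, with any finite number of rounds. Suppose that for every input and every adversary making at most $\frac{\Gamma}{Kn}$ errors, with probability at least $2/3$, every party outputs its correct view of $\pi$, the total communication is at most $\Gamma$, and every load is at most $\Lambda$. Then
\[\Lambda\ \ge\ c'\cdot\frac Ln\cdot\frac{\log n}{\log K}.\]
\end{theorem}

In this model, then, the guarantee of \cite{LV15} cannot be extended to all protocols with equal loads. The two theorems also match at lower error rates. For $2\le K\le n^{1/21}$ and large $n$, Theorem \ref{thm:lower} with $\Gamma=cL$ and with $136cK^2$ in place of $K$ shows that the factor $\log n/\log K$ in Theorem \ref{thm:main} is optimal up to a constant.

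Our compiler uses codes and hash functions that we only show or know to exist, and we make no claim about its running time. The lower bound makes no black-box assumption, but it does not cover parties who share secret randomness.

\paragraph{Our Techniques}
Like \cite{BK12,LV15}, we simulate $\pi$ in chunks and rewind when a consistency check fails. We take the rotating coordinator from \cite{LV15} and the regular polling of all parties from \cite{JKL15}. To limit repetition, we never simulate a large chunk twice. Once it has been rewound, it is replaced by $K$ smaller chunks. A message can therefore be repeated only $\mathcal{O}(\log_K n)$ times before it lies in a chunk that costs no more than a check.

Resilience $\Theta(\frac1n)$ leaves room for only a constant number of bits per party in each check. Such short hashes survive a union bound only if each error can be described in $\mathcal{O}(1)$ bits, whereas naming the affected party takes $\log n$ bits. We use two checks to avoid this cost. Recent chunks are compared party by party against the coordinator's notes. All parties use the same hash function here, so their names do not enter the union bound. Older chunks are checked through a sum of linear hashes, which needs no notes. An audit at the end of each coordinator's term ensures that a discrepancy can reach this second check only if the adversary has paid for the name of the party.

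For the lower bound, we consider a leader whose entire share of $\pi$ is one burst that depends on a word from almost every other party. Verifying all these words against the full error budget before every burst is too expensive. The adversary impersonates a few random parties and lets them return one at a time, at geometrically growing intervals. Each return makes the burst obsolete. The simulation must either wait so long that it exceeds its total communication, or have the leader repeat the burst $\Omega(\log_K n)$ times.

\subsection{Additional Related Work}

Several of our ingredients have two-party precedents. Haeupler \cite{Hae14} analyzed constant-length hashes by a union bound over noise patterns. Dani et al. \cite{DHM+15} shrink the block size as failures accumulate in order to cope with an unknown amount of noise, whereas we shrink it only at the place of the failure. Our treatment of silence follows Ghaffari, Haeupler, and Sudan \cite{GHS14}. In the lower bound we reveal input entries as soon as they become predictable. This is a simple form of the density-restoring method of G\"o\"os, Pitassi, and Watson \cite{GPW17}, which Mao, Yang, and Zhang \cite{MYZ24} applied to pointer chasing. Attacking a party with little traffic is the idea behind the $\mathcal{O}(\frac1n)$ limit on resilience in \cite{JKL15}.

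Lower bounds on the overhead of multi-party coding are known for stochastic noise of constant rate on the star \cite{BEGH16} and on the cycle \cite{GK17}. Theorem \ref{thm:lower} concerns the load of one party, in a setting where constant total overhead is possible.

\section{Preliminaries}

We first describe the noiseless and noisy models, and then the codes and hash functions that the compiler uses. Logarithms are in base 2 unless indicated otherwise.

\subsection{The Noiseless Protocol}

The protocol $\pi$ is a sequence of $L$ one-bit messages. Its speaking order is \emph{static}, meaning that the sender and receiver of each message are fixed in advance. The value of a message is a function of the sender's input and of the bits it has received so far. The \emph{view} of a party is the sequence of bits that it sends and receives.

For an interval $I$ of messages, let $\ell_i(I)$ be the number of them that involve $P_i$. If $y_i\in\F_2^{\ell_i(I)}$ is a candidate for $P_i$'s view of $I$, then $\langle y_i\rangle\in\F_2^{|I|}$ denotes the vector with $y_i$ in the positions of $P_i$'s messages and zeros elsewhere. We say that $y_1,\dots,y_n$ \emph{agree} if $\sum_i\langle y_i\rangle=0$. This holds exactly when the sender and the receiver of each message give it the same value.

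\subsection{More Details of Our Model}\label{sec:model}

The simulation runs in synchronous rounds, with a link for every ordered pair of parties. In each round, a party chooses outgoing links on which to send one bit each, and incoming links on which to listen. Its choices may depend on its input, its private coins, and what it heard in earlier rounds. Each act of sending or listening on a link adds one to its load.

The adversary is computationally unbounded. It knows the inputs and observes all sending and listening as it happens, but it does not see the private coins. If a party listens on a link on which a bit is sent, the adversary may flip the bit, and this counts as one \emph{error}. If nothing is sent, the adversary chooses the bit heard at no charge, as in \cite{GHS14}. As in \cite{LV15}, it has a fixed budget of errors for the whole execution.

Some restriction on silence is needed for a lower bound, since parties who can detect silence reliably can use it as a noiseless channel (see \cite{GHS14,GKR19}). For Theorem \ref{thm:main}, the restriction only makes the result stronger.

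\subsection{Tree Codes and Block Codes}

\begin{theorem}[\cite{Sch96}]\label{thm:tree}
There is a finite alphabet $\Sigma$ such that, for every $d$, there is an encoding $\mathcal{TC}$ of binary strings of length at most $d$ by strings over $\Sigma$ of the same length with the following properties. The $k$th output symbol depends only on the first $k$ input bits. If two inputs of length $k$ first differ in position $j$, then their encodings differ in at least $(k-j+1)/2$ positions.
\end{theorem}

By the Gilbert--Varshamov bound, there is also a constant $c_0$ such that for every $k$ some code $\{0,1\}^k\to\{0,1\}^{c_0k}$ corrects $k$ errors. We write $\Enc$ for all of these codes. Thus a codeword $\Enc(y)$ that is sent and listened for in full is decoded incorrectly only if it suffers more than $|y|$ errors.

\subsection{Hash Functions}

\begin{lemma}\label{lem:hash}
Let $\mathcal V$ be a finite vector space over $\F_2$, and let $\mathcal F\subseteq\mathcal V^T$ contain at most $2^{8T}$ sequences. There are linear maps $H_1,\dots,H_T:\mathcal V\to\F_2^{160K}$ such that, for each $(v_1,\dots,v_T)\in\mathcal F$, fewer than $\frac{T}{16K}$ indices $t$ satisfy both $v_t\ne0$ and $H_t(v_t)=0$.
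\end{lemma}

\begin{proof}
Choose the maps independently and uniformly. Fix a sequence and a set of at least $\frac T{16K}$ indices at which it is nonzero. All the corresponding hashes vanish with probability at most $2^{-10T}$. There are at most $2^{8T}\cdot2^T$ choices of the sequence and the set. \qed
\end{proof}

\section{Our Compiler}

\subsection{Overview}

Set
\[N=\left\lceil\frac L{nK}\right\rceil,\qquad u=\left\lceil\frac{2N}n\right\rceil,\qquad T=nu,\qquad E=\frac{L}{136K^2n}.\]
Since $L\ge Kn^2\log n$, we have
\begin{equation}\label{eq:par}
u\ge2\log n,\qquad 2N\le T\le\frac{6L}{nK},\qquad E\le\frac T{272K}.
\end{equation}
The simulation consists of $T$ \emph{iterations}, grouped into $n$ \emph{epochs} of $u$ iterations each. In epoch $e$, party $P_e$ serves as the coordinator $P^*$ in addition to its ordinary role. Messages between its two roles are internal and noiseless, with missing bits read as zeros. Each step below is allotted a fixed number of rounds, enough for its longest possible message.

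\subsubsection{Chunks}
Divide $\pi$ into $N$ intervals of at most $nK$ messages, called \emph{root chunks}. A chunk is \emph{large} if it has more than $K$ messages. Each large chunk is divided into $K$ intervals whose lengths differ by at most one. These are its \emph{children}, and they are again chunks. A chunk at depth $d$ has at most $\lceil nK/K^d\rceil$ messages, so each message belongs to at most $\lceil\log_Kn\rceil$ large chunks.

\subsubsection{The History}
In iteration $t$, the coordinator makes a decision $c_t\in\{F,B\}$, for ``forward'' or ``back.'' The \emph{history} $c_1\cdots c_t$ determines a \emph{stack} of iteration numbers and a list of chunks called the \emph{agenda}. Initially the stack is empty, and the agenda lists the root chunks in order, followed by infinitely many empty chunks.
\begin{itemize}
\item If $c_t=F$ and the stack has height $h$, then $I_t$ is defined to be chunk number $h+1$ of the agenda, and $t$ is pushed.
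\item If $c_t=B$ and the stack is nonempty, then its top entry $s$ is popped. If $I_s$ is large, it is replaced in the agenda by its children. On an empty stack, $B$ has no effect.
\end{itemize}
The nonempty chunks of the agenda always partition $\pi$ in order, and the chunks of the stack entries form an initial segment of the agenda. A large chunk equals $I_t$ for at most one $t$.

\subsubsection{Guesses}
The coordinators announce the history through one tree code of depth $2T$. Its input consists of the $u$ decisions of each epoch, read as bits, followed by $u$ \emph{filler} zeros. To update its \emph{guess}, a party picks a history of the current length whose encoding, with the fillers so far included, is closest in Hamming distance to the symbols it has received.

If $P_i$ simulates a chunk in iteration $s$, it stores the bits that it sent and heard as a \emph{block} $a_{i,s}$. Otherwise $a_{i,s}$ is empty. We say that $P_i$ \emph{attended} $s$ according to a history $c'$ if it simulated a chunk in iteration $s$ and its guess at that time was $c'_1\cdots c'_s$. The coordinator may \emph{mark} iterations of its own epoch as faulty, and it remembers these marks after its term ends.

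We use linear maps $H_1,\dots,H_T$ from $\mathcal V=(\F_2^{nK})^T$ to $\F_2^{160K}$, which we fix in Section \ref{sec:progress}. A family $(y_s)_{s\in S}$ of strings indexed by a set of iterations is regarded as an element of $\mathcal V$ by padding with zeros.

\subsection{The $t$th Iteration}

For a stack $S$, let $\Snew$ be the set of its entries from the current epoch, and let $\Sold$ be the rest.

\subsubsection{Consistency Check}
\begin{enumerate}
\item \textbf{Each party sends a veto bit and two hashes:} $P_i$ computes the stack $S$ from its latest guess. It vetoes if $S$ contains an iteration that it has marked, or one that it did not attend according to this guess. In that case it sends zeros as hashes. Otherwise it sends
\[H_t\big((a_{i,s})_{s\in\Snew}\big)\qquad\text{and}\qquad H_t\big((\langle a_{i,s}\rangle)_{s\in\Sold}\big).\]

\item \textbf{$P^*$ decides:} Let $S$ now be the true stack, and let $\tilde a_{i,s}$ be the notes that $P^*$ took in Step 5 of earlier iterations. $P^*$ sets $c_t=F$ if it hears no veto, the first hash from each $P_i$ equals $H_t((\tilde a_{i,s})_{s\in\Snew})$, and the second hashes sum to zero. Otherwise it sets $c_t=B$.

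\item \textbf{$P^*$ announces the decision:} It sends the next tree code symbol to every party, and every party updates its guess.
\end{enumerate}

\subsubsection{Chunk Simulation}
\begin{enumerate}
\setcounter{enumi}{3}
\item \textbf{The parties simulate a chunk:} If the guess of $P_i$ ends in $B$, it does nothing. Otherwise, let $I$ be the chunk that the guess assigns to iteration $t$. If $I$ is large and $P_i$ has simulated $I$ before, then $P_i$ \emph{refuses} and does nothing. In all other cases it simulates $I$, even if $\ell_i(I)=0$. The $k$th message of $I$ is sent directly to its receiver, without coding, in the $k$th round of this step. For its earlier view, $P_i$ uses the blocks of the entries below $t$ on its guessed stack, truncated or padded with zeros to the expected lengths. It stores the result as $a_{i,t}$.

\item \textbf{The parties report:} Each party that simulated a chunk sends $\Enc(a_{i,t})$ to $P^*$. If $c_t=F$, then $P^*$ listens for $c_0\ell_i(I_t)$ bits from each $P_i$ and decodes them as $\tilde a_{i,t}$. It marks $t$ if $\tilde a_{1,t},\dots,\tilde a_{n,t}$ do not agree.
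\end{enumerate}

\subsection{The End of an Epoch}

\begin{enumerate}
\item \textbf{$P^*$ sends the filler:} It sends the next $u$ tree code symbols to every party. After the last one, every party updates its guess.

\item \textbf{$P^*$ audits each party:} Let $J_i$ be the set of iterations of this epoch that $P_i$ attended according to its guess. $P_i$ sends two codewords of $\Enc$. The first encodes the $u$-bit indicator of $J_i$. The second encodes the blocks $(a_{i,s})_{s\in J_i}$ followed by $u$ zeros. $P^*$ decodes the first codeword and drops any $s$ with $c_s=B$. It computes the expected block lengths from the true history, and listens for the second codeword accordingly. It marks every $s$ whose decoded block differs from $\tilde a_{i,s}$.

\item \textbf{$P^*$ hands over:} It pads the history to $T$ bits and sends it under $\Enc$ to the next coordinator.
\end{enumerate}
After the last epoch, the history is relayed in the same way from $P_n$ to $P_1$, from $P_1$ to $P_2$, and so on up to $P_{n-1}$. Each $P_i$ outputs the concatenation of the blocks $a_{i,s}$ over the entries $s$ of the final stack for which $I_s$ is nonempty.

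\section{Measuring Progress}\label{sec:progress}

Throughout this section there are at most $E$ errors. Since $E\le T$, every handover succeeds. Hence each coordinator knows the true history, and so does every party at the end.

An iteration is \emph{noisy} if an error occurs in it, a wrong guess is used in its Step 1 or Step 4, or a party refuses in it. The audit of $P_i$ in epoch $e$ \emph{fails} if $P_i$ uses a wrong guess in it or if its two codewords together suffer more than $u$ errors. In an audit that does not fail, $P^*$ learns the true blocks of all iterations of the epoch that $P_i$ attended.

\begin{clm}\label{clm:noisy}
For any choice of $H_1,\dots,H_T$, the parties make at most $8E$ wrong guesses, at most $25E$ iterations are noisy, and at most $9E/u$ audits fail.
\end{clm}

\begin{proof}
We use Schulman's interval argument \cite{Sch96}. Fix $P_i$, and let $E_i$ be the number of tree code symbols that it receives incorrectly, so that $\sum_iE_i\le E$. Call an interval of positions \emph{dense} if at least a quarter of its symbols are received incorrectly, and let $U_i$ be the union of the dense intervals. A minimal family of dense intervals covering $U_i$ covers no position more than twice. Hence $|U_i|\le8E_i$.

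Suppose that the guess made at position $k$ first departs from the true input at position $j$. The two encodings coincide before $j$ and differ in at least half of $[j,k]$. The received string is at least as close to the wrong one, so $[j,k]$ is dense and $k\in U_i$. This gives at most $8E$ wrong guesses. If $k$ ends a run of fillers, then $j$ precedes that run, and all $u$ of its positions lie in $U_i$. So at most $8E/u$ audits use a wrong guess. At most $E/u$ others fail.

Each guess is used in at most two iterations, so at most $16E$ iterations use a wrong guess. At most $E$ iterations contain an error. Finally, suppose that $P_i$ refuses in iteration $t$ with a correct guess. Then it simulated the large chunk $I_t$ in some iteration $s<t$. The true history assigns this chunk only to $t$, so the guess at $s$ was wrong, and that guess determines $t$. This accounts for at most $8E$ further iterations. \qed
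\end{proof}

We now choose the hash functions. An iteration $s$ with $c_s=F$ is \emph{orderly} if every party attended it according to the true history. For orderly $s$, let
\[\delta_{i,s}=a_{i,s}+\tilde a_{i,s},\qquad \eta_s=\sum_i\langle a_{i,s}\rangle.\]
Given a set $O$ of orderly iterations, take the earliest $s\in O$ for which some $\delta_{i,s}$ is nonzero. The least such $i$ is the \emph{witness} of $O$. If there is no such $s$, then $O$ has no witness.

At the start of iteration $t$, let $O_t$ be the set of orderly entries of $\Snew$, and let $O'_t$ be the set of orderly, unmarked entries of $\Sold$. Define
\[v_t=(\delta_{i,s})_{s\in O_t},\qquad v'_t=(\eta_s)_{s\in O'_t},\]
where $i$ is the witness of $O_t$, and $v_t=0$ if there is no witness. Let $\mathcal F$ contain all sequences $(v_t)_{t\le T}$ and $(v'_t)_{t\le T}$ that arise for some input, some choice of hash functions, and some adversary making at most $E$ errors.

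\begin{clm}\label{clm:count}
$|\mathcal F|\le2^{8T}$.
\end{clm}

\begin{proof}
If $\delta_{i,s}\ne0$, the corresponding report suffered more than $|\delta_{i,s}|$ errors. The nonzero strings $\delta_{i,s}$ therefore have total length at most $E\le T$. A list of at most $T$ strings $\delta_{i,s}$ with distinct indices can be written with $2T$ symbols from $\{0,1,\#\}$, by writing zero strings as empty, ending each string with $\#$, and padding. There are at most $9^T$ such descriptions.

Consider $(v_t)$ first. For orderly $s$, let $d_s=\delta_{i,s}$, where $i$ is the witness of $O_s\cup\{s\}$. Let $d_s=0$ if there is no witness or if $s$ is not orderly. If $s\in O_t$, then the stack below $s$ has not changed since iteration $s$, so $O_s\cup\{s\}$ is an initial segment of $O_t$. Either the two sets have the same witness, or $\delta_{i,s}=0$ for all $i$. In both cases, component $s$ of $v_t$ is $d_s$. Thus $v_t=(d_s)_{s\in\Snew}$, and the whole sequence is determined by the history and $d_1,\dots,d_T$. This gives at most $18^T$ sequences.

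Now consider $(v'_t)$. Let $s$ be an orderly iteration of epoch $e$ that is unmarked when the epoch ends. The notes for $s$ agree, so $\eta_s=\sum_i\langle\delta_{i,s}\rangle$. Moreover, $\delta_{i,s}=0$ unless the audit of $P_i$ in epoch $e$ failed. At most $9E/u\le n$ audits fail. The sequence is therefore determined by the following data:
\begin{itemize}
\item the history, with at most $2^T$ choices;
\item the set of orderly iterations that are never marked, with at most $2^T$ choices;
\item the set of failed audits $(i,e)$, with at most $(n^2+1)^n\le4^T$ choices by \eqref{eq:par};
\item the at most $nu=T$ strings $\delta_{i,s}$ for which $(i,e)$ failed and $s$ is an orderly, unmarked iteration of epoch $e$, with at most $9^T$ choices.
\end{itemize}
Altogether, $|\mathcal F|\le18^T+144^T\le2^{8T}$. \qed
\end{proof}

We fix $H_1,\dots,H_T$ by applying Lemma \ref{lem:hash} to $\mathcal F$. An iteration $t$ is \emph{bad} if it is noisy, or if one of $v_t,v'_t$ is nonzero and is mapped to zero by $H_t$. Otherwise it is \emph{good}. At most $25E+\frac T{8K}$ iterations are bad.

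An entry $s$ of the stack is \emph{clean} if it is orderly and unmarked, and in addition:
\begin{itemize}
\item $\delta_{i,s}=0$ for all $i$, if the audits of its epoch have not yet taken place;
\item $\eta_s=0$, if they have.
\end{itemize}
In the first case the notes agree and equal the blocks, so $\eta_s=0$ there too. Let $h$ be the height of the stack, and let $g$ be the largest number such that the lowest $g$ entries are clean. In each of these $g$ iterations, all parties used the true stack and every bit of the chunk was heard as it was sent. By induction along the stack, their blocks are the correct views of the first $g$ chunks of the agenda. As in \cite{LV15}, we measure progress by the correct work minus the work that must be undone:
\[M=g-(h-g).\]

\begin{clm}\label{clm:good}
Every good iteration raises $M$ by 1.
\end{clm}

\begin{proof}
Suppose first that all entries are clean. Then nobody vetoes and all hash tests pass, so $c_t=F$. There are no errors, wrong guesses, or refusals, so the new entry is clean. Both $g$ and $h$ increase by 1.

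Now suppose that some entry is not clean. If an entry is marked or is not orderly, some party vetoes. Otherwise $v_t\ne0$ or $v'_t\ne0$. In the first case, the first hash of the witness differs from the value expected by $P^*$ by $H_t(v_t)\ne0$. In the second case, the second hashes sum to $H_t(v'_t)\ne0$. So $c_t=B$, which lowers $h$ by 1 and leaves $g$ unchanged. \qed
\end{proof}

\begin{clm}\label{clm:bad}
A bad iteration lowers $M$ by at most 1. The end of an epoch lowers $M$ by at most $2u$, and leaves it unchanged if no audit of that epoch fails.
\end{clm}

\begin{proof}
An iteration does not affect whether existing entries are clean. A push raises $h$ by 1 and does not lower $g$. A pop lowers $h$ by 1 and $g$ by at most 1.

The end of an epoch affects only entries of that epoch, which are among the top $u$ entries. So $g$ falls by at most $u$. If no audit fails, then an orderly, unmarked entry $s$ of the epoch receives a mark exactly when some $\delta_{i,s}$ is nonzero. The set of clean entries then stays the same. \qed
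\end{proof}

\begin{lemma}\label{lem:correct}
If there are at most $E$ errors, every party outputs its correct view of $\pi$.
\end{lemma}

\begin{proof}
By Claims \ref{clm:noisy}, \ref{clm:good} and \ref{clm:bad} and by \eqref{eq:par}, the final value of $M$ satisfies
\[M\ \ge\ T-2\left(25E+\frac T{8K}\right)-2u\cdot\frac{9E}u\ \ge\ T-\frac T{2K}.\]
Since $M\le g\le h$, at least $T-\frac T{2K}$ decisions were $F$, and so at most $\frac T{2K}$ were $B$. Each $B$ adds at most $K-1$ chunks to the agenda. The number of nonempty chunks in the final agenda is therefore at most
\[N+(K-1)\frac T{2K}\ \le\ T-\frac T{2K}\ \le\ g.\]
The lowest $g$ entries thus cover all of $\pi$, and their blocks are correct. \qed
\end{proof}

It remains to count the communication.

\begin{proof}[Theorem \ref{thm:main}]
The first item is Lemma \ref{lem:correct}. An iteration takes $\mathcal{O}(nK)$ rounds. The end of an epoch takes $\mathcal{O}(unK)$ rounds, and the final relay takes $\mathcal{O}(nT)$. The number of rounds is thus $\mathcal{O}(nKT)=\mathcal{O}(L)$.

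The coordinator listens according to the true history, and $\sum_i\ell_i(I)\le2nK$ for every chunk $I$. A term as coordinator therefore costs $\mathcal{O}(unK)=\mathcal{O}(KT)$, including the audits and handovers.

Let $W_i=\sum_t|a_{i,t}|$. In its ordinary role, $P_i$ spends $\mathcal{O}(W_i)$ on simulating chunks and on sending their blocks in reports and audits. It spends $\mathcal{O}(KT)$ on everything else. Since $KT\le6L/n$, its load is $\mathcal{O}(L/n+W_i)$.

Each large chunk is simulated by $P_i$ at most once, and any other chunk has at most $K$ messages. Hence $W_i\le C_i\lceil\log_Kn\rceil+KT$. Also $\ell_i(I)\le K\beta_i$ for every chunk $I$, so $W_i\le\beta_iKT$. This proves the third item.

In any one iteration, the blocks of the parties with correct guesses have total length at most $2nK$. Each wrong guess adds at most $nK$. So $\sum_iW_i\le2nKT+8EnK=\mathcal{O}(L)$, which proves the second item. \qed
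\end{proof}

\section{Forcing an Imbalance}

In this section we prove Theorem \ref{thm:lower}. We assume throughout that $n$ is sufficiently large.

\subsection{The Hard Protocol}

Let $Q=\lfloor\sqrt n\rfloor$ and $m=n-2Q$. The parties are $m$ \emph{workers}, $Q$ \emph{leaders} $A_1,\dots,A_Q$, and $Q$ \emph{deputies} $D_1,\dots,D_Q$. A \emph{word} is a string of $\lambda$ bits. The input of each party is a table of words, with one entry for every possible address in the rules below. Let $w_0$ be the zero word. For $p=1,\dots,Q$:
\begin{enumerate}
\item Each worker $j$ sends the word $y_{p,j}=x_j(p,w_{p-1})$ to $A_p$.
\item $A_p$ sends the $m$ words $z_{p,j}=x_{A_p}(j,y_{p,1},\dots,y_{p,m})$, for $1\le j\le m$, to $D_p$.
\item $D_p$ sends the word $w_p=x_{D_p}(z_{p,1},\dots,z_{p,m})$ to every worker.
\end{enumerate}
Finally, each worker sends $(m-Q)\lambda$ zeros to the next worker in cyclic order. Every party has $C_i=2m\lambda$, and $L=nm\lambda$. We choose all tables independently and uniformly at random.

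Let $\tilde\pi$ be as in the theorem, and set
\[E=\frac\Gamma{Kn},\qquad G=10^4K,\qquad R=\lfloor\log_GQ\rfloor-1,\qquad\tau=\frac\Gamma{200KQR}.\]
Since $K\le n^{1/10}$, we have $3\le R\le\log n$ and $R=\Omega(\log n/\log K)$. Assume for a contradiction that
\begin{equation}\label{eq:assume}
\Lambda\le Rm\lambda/16.
\end{equation}
Then $\Lambda\le R\Gamma/n$, and for large $n$,
\begin{equation}\label{eq:small}
QR\Lambda\le\Gamma,\qquad \frac{2QR^2\Lambda}n\le\frac E{25},\qquad m-QR\ge\frac n2,\qquad\tau\ge1,\qquad G^{R+1}\tau\le\Gamma.
\end{equation}
We modify $\tilde\pi$ so that a party halts before any round that would take its load above $\Lambda$. Successful executions are unaffected, and now no load ever exceeds $\Lambda$.

\subsection{The Attack}

A \emph{slot} is a round together with a directed link. We order the slots by round, and in a fixed order within each round. The adversary chooses a \emph{wire bit} for every slot, which is what the receiver hears if it listens. For now we ignore the error budget.

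\subsubsection{Copies and Records}
A \emph{copy} of a party consists of a table and a string of coins. Running the party's program on the wire bits from the first round determines when a copy listens and what it sends. Each copy has a \emph{record}, which consists of a distribution $\mu$ on tables and coins and a set of \emph{revealed} table entries. Each party has one \emph{visible} copy at any time. Initially this is the real party, $\mu$ is its prior distribution, and nothing is revealed.

To \emph{hide} a worker, the adversary samples a fake copy from the worker's current $\mu$, gives it a duplicate of the record, and makes it the visible copy. The record of the real copy is frozen. To \emph{release} the worker, the adversary discards the fake and makes the real copy visible again.

\subsubsection{The Plan}
At the outset, the adversary picks a uniformly random list of $QR$ distinct workers $v_{p,r}$, for $1\le p\le Q$ and $1\le r\le R$. It independently picks $k_1,\dots,k_Q\in\{0,\dots,R\}$, with $\Pr[k_p=r]$ proportional to $G^{-r}$. These choices form the \emph{plan}. Note that
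\begin{equation}\label{eq:k}
\Pr[k_p=r]\ge G^{-r}/2,\qquad\Pr[k_p\ge r]\le2G^{-r}.
\end{equation}
The attack has up to $Q$ consecutive \emph{phases}, the first of which starts immediately. At the start of phase $p$, the workers $v_{p,1},\dots,v_{p,k_p}$ are hidden.

During phase $p$, the adversary tracks the words with index $p$ as follows. The words $y_{p,j}$ are always \emph{addressed}, using the value of $w_{p-1}$ with which the previous phase ended. An addressed word is \emph{settled} if its entry is revealed in the record of its sender's visible copy, and it then takes the revealed value. Otherwise it is \emph{awaited}. The words $z_{p,j}$ are addressed while all $y_{p,j}$ are settled, and $w_p$ is addressed while all $z_{p,j}$ are settled. A release may undo the settlement of words.

\subsubsection{A Single Slot}
The adversary keeps a real-valued \emph{clock}. It handles a slot $\sigma$ in four steps.
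\begin{enumerate}
\item \textbf{Advance the clock:} Let $\alpha_\sigma=1$ if the receiver's visible copy listens in $\sigma$ and the $n$ visible copies, run from the first round through the current one, have total load at most $2\Gamma$. Otherwise let $\alpha_\sigma=0$. Advance the clock by the probability that $\alpha_\sigma=1$ when the visible copies are drawn independently from their distributions $\mu$.

\item \textbf{Set the wire bit:} If the sender's visible copy sends a bit in $\sigma$, use that bit. Otherwise use a fresh uniform bit. Update this copy's $\mu$ by Bayes' rule, given the wire bit only.

\item \textbf{Reveal predictable entries:} While some unrevealed entry of this copy takes some value with $\mu$-probability greater than $2^{-\lambda/2}$, take the first such pair in a fixed order. \emph{Test} whether the entry has that value, and condition $\mu$ on the answer. If the answer is yes, the entry becomes revealed. No pair is tested twice, so the loop ends.

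\item \textbf{Release a worker or end the phase:} Let $r$ be the number of releases so far in the current phase $p$, and let $d$ be the clock time since this phase started. If $r<k_p$ and $d\ge G^{r+1}\tau$, release $v_{p,r+1}$. If instead $r=k_p$ and $w_p$ is settled, end the phase and start the next one, if any. This step is skipped once phase $Q$ has ended.
\end{enumerate}
These steps use only the inputs and the observed traffic. Between slots, every unrevealed entry in every record takes each value with probability at most $2^{-\lambda/2}$. When a phase ends, all visible copies are real, so by induction its settled words have their true values in $\pi$.

\emph{Period} $r$ of a phase consists of those slots of the phase that begin after exactly $r$ of its releases. The \emph{log} consists of the wire bits, the test answers, the times and names of the releases, and the times at which phases end. It does not name the workers who are still hidden.

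\subsection{Analysis of the Attack}

\begin{clm}\label{clm:indep}
At any time, given the plan and the log, the existing copies are independent and each is distributed according to its $\mu$. The visible records and the clock are determined by the log. A given log has the same probability under all plans consistent with it.
\end{clm}

\begin{proof}
We use induction on the steps of the attack. The likelihood of a wire bit or test answer depends on only one copy, whose $\mu$ is updated by Bayes' rule. This preserves the first assertion, and so does sampling a fake independently from $\mu$. Hiding a worker does not change any visible record. A release resets the visible record of a named worker to what it was at the start of the phase. This gives the second assertion. The conditional distribution of each wire bit and test answer depends only on the log and the visible records, which gives the third. \qed
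\end{proof}

In particular, given the log and $k_1,\dots,k_Q$, the unreleased names $v_{p,r}$ form a uniformly random list of distinct unreleased workers, independent of the visible copies. If we also condition on one hidden name and on that worker's real copy, the other names remain uniform among the remaining workers.

\begin{clm}\label{clm:reveal}
Given the plan, the expected number of entries revealed in a real copy is at most $4\Lambda/\lambda$. The expected number newly revealed in a fake copy is at most $8\Lambda/\lambda$.
\end{clm}

\begin{proof}
For a record, let $\Phi$ be $\lambda$ times the number of unrevealed entries, minus the Shannon entropy of the table under $\mu$. Revealed entries are constant under $\mu$, so $\Phi\ge0$. Initially $\Phi=0$.

In Step 2, the expected increase of $\Phi$ is the mutual information between the table and the wire bit. This is at most the mutual information between the copy and the wire bit. The wire bit is uniform whenever the copy does not send, so the latter is at most the probability that the copy sends. A copy sends at most $\Lambda$ times, so these increases total at most $\Lambda$ in expectation.

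Consider a test that succeeds with probability $\rho>2^{-\lambda/2}$. In expectation it lowers the entropy by the binary entropy of $\rho$, which is at most $\rho\log(4/\rho)\le\rho(\lambda/2+2)$. It lowers the first term of $\Phi$ by $\rho\lambda$ in expectation. So the expected decrease of $\Phi$ is at least $\rho\lambda/4$.

It follows that, for a real copy, the expectation of $\Phi$ plus $\lambda/4$ times the number of revealed entries is at most $\Lambda$ at any stopping time. This gives the first bound. It also shows that the value of $\Phi$ inherited by a fake, taken to be zero if the fake is never created, has expectation at most $\Lambda$. The fake's own transmissions add at most $\Lambda$ more, which gives the second bound. \qed
\end{proof}

The \emph{moments} of a period are its beginning and the end of Step 3 in each of its slots. A \emph{coincidence} occurs if, at some moment, the entry of an awaited word in the visible copy equals a word that appears in the address of an entry revealed so far in any record.

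\begin{clm}\label{clm:luck}
Given the plan, a coincidence has probability at most $1/n$. If there is no coincidence, then:
\begin{enumerate}
\item Each phase $p$ starts with all $y_{p,j}$ awaited, and each of its periods starts with some $y_{p,j}$ awaited.
\item If $w_p$ becomes settled in a period, then at least $m$ entries of $A_p$ are revealed during that period.
\end{enumerate}
\end{clm}

\begin{proof}
Within a period, the visible copies are fixed, and the address of a word does not change once it is defined. Fix a period, one of the $2m+1$ words of its phase, and a value $a\in\{0,1\}^\lambda$. Consider the first moment of the period, if any, at which the word is awaited and $a$ has appeared in a revealed address. Given the log at that moment, the word's entry equals $a$ with probability at most $2^{-\lambda/2}$. An address contains at most $m$ words. By Claim \ref{clm:reveal} and \eqref{eq:assume}, the expected number of triples for which such a moment exists is at most
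\[Q(R+1)\cdot(2m+1)\cdot m\cdot12n\Lambda/\lambda\ \le\ n^5.\]
Since $\lambda\ge12\log n$, a coincidence has probability at most $1/n$.

Suppose that there is none. Consider a period that starts with some $y_{p,j}$ awaited. In each slot, only the sender's record gains revealed entries. When the last awaited $y_{p,j}$ becomes settled, its value therefore appears in no revealed address of $A_p$. So all $m$ words $z_{p,j}$ are awaited at that moment, and their entries must be revealed before $w_p$ can be settled. For the same reason, $w_p$ is awaited when it becomes addressed, and no entry $x_j(p+1,w_p)$ has been revealed when $w_p$ becomes settled.

If the period ends the phase, it does so in that very slot, so the next phase starts with all $y_{p+1,j}$ awaited. If it ends with the release of worker $j$, then $j$'s visible record returns to its state at the start of the phase, where $y_{p,j}$ was awaited. Nothing is revealed when phase 1 starts, so both assertions follow by induction. \qed
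\end{proof}

\begin{lemma}\label{lem:finish}
With probability at least $1/2$, all $Q$ phases end.
\end{lemma}

\begin{proof}
We first bound the number of errors. An error can occur only in a slot whose sender is hidden and whose real receiver listens. Let $Y_1$ be the sum of $\alpha_\sigma$ over the slots with a hidden sender. Let $Y_2$ count the slots in which both endpoints are hidden and the real receiver listens.

Condition on the log before a slot $\sigma$ and on $k_1,\dots,k_Q$, and suppose that $k$ workers are hidden. By Claim \ref{clm:indep} and \eqref{eq:small}, the sender is hidden with probability at most $2k/n$. This event is independent of $\alpha_\sigma$, whose expectation is the advance of the clock. The clock advances by at most 1 per slot, so $v_{p,r}$ stays hidden for clock time at most $G^r\tau+1\le2G^r\tau$. By \eqref{eq:k},
\[\Ex[Y_1]\ \le\ \frac2n\sum_{p=1}^Q\sum_{r=1}^R\Pr[k_p\ge r]\cdot2G^r\tau\ \le\ \frac{8QR\tau}n\ =\ \frac E{25}.\]
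The real copy of each $v_{p,r}$ listens at most $\Lambda$ times. Given also its name and its real copy, the sender of any slot in which it listens while hidden is hidden with probability at most $2R/n$. So $\Ex[Y_2]\le2QR^2\Lambda/n\le E/25$. Hence $Y_1+Y_2\le E$ with probability at least $23/25$.

Compare the attack with a legal adversary who uses the same randomness but abandons the attack rather than exceed $E$ errors. With probability at least $2/3-2/25>0.58$, the legal execution is successful and $Y_1+Y_2\le E$ in the unrestricted one. In that event the two executions coincide. Indeed, suppose that they coincide before some round. Through that round the real parties have total load at most $\Gamma$, and the visible fakes add at most $R\Lambda\le\Gamma$. So the load condition in the definition of $\alpha_\sigma$ has always held, and every error through that round is counted by $Y_1+Y_2$. The legal adversary therefore does not abandon the attack in that round. We conclude that all outputs are correct under the unrestricted attack with probability greater than $0.58$.

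Now suppose that the execution stops during phase $p$, with no coincidence. If a worker $j$ is still hidden, then the entry of $y_{p,j}$ is unrevealed in its real record, by Claim \ref{clm:luck}. If nobody is hidden, then $w_p$ is not settled, by Step 4 and Claim \ref{clm:luck}, and so some word is awaited. In both cases, the plan and the log identify a word of $\pi$ whose true entry is unrevealed in the record of its real sender. Given any plan and log with this property, that entry is independent of the receiver's real copy, and hence of the receiver's output. The output is then correct with probability at most $2^{-\lambda/2}$. So all phases end with probability at least $0.58-1/n-2^{-\lambda/2}\ge1/2$. \qed
\end{proof}

We finish by showing that the phases need more clock time than is available.

\begin{proof}[Theorem \ref{thm:lower}]
Consider the last slot with $\alpha_\sigma=1$. Up to that slot, the parties that are never hidden listen at most $2\Gamma$ times. The real and fake copies of the other parties listen at most $2QR\Lambda\le2\Gamma$ times in all. Thus $\sum_\sigma\alpha_\sigma\le4\Gamma$, and the final clock time has expectation at most $4\Gamma$.

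Let $d_p$ be the clock time spent in phase $p$ if that phase ends. Let $d_p=G^{R+1}\tau$ if it starts but does not end, and $d_p=0$ if it never starts. At most one phase is of the second kind, so by \eqref{eq:small},
\begin{equation}\label{eq:clock}
\sum_{p=1}^Q\Ex[d_p]\le5\Gamma.
\end{equation}

Fix $p$. The event that phase $p$ starts is independent of $k_p$, and by Lemma \ref{lem:finish} its probability $q$ is at least $1/2$. For $0\le r\le R$, let $S_r$ be the event that, after Step 3 of some slot in period $r$ of phase $p$, the word $w_p$ is settled and the phase has used clock time less than $G^{r+1}\tau$.

Step 4 acts in the same way for $k_p=r$ and for $k_p=R$ until the first slot of period $r$ after which $w_p$ is settled or the time $G^{r+1}\tau$ has been reached. By Claim \ref{clm:indep}, the log up to Step 3 of that slot has the same distribution in the two cases, and this part of the log determines $S_r$. We may therefore write
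\[s_r=\Pr[S_r\mid k_p=r]=\Pr[S_r\mid k_p=R].\]
Unless there is a coincidence, each $S_r$ that occurs accounts for $m$ newly revealed entries of $A_p$. By Claims \ref{clm:reveal} and \ref{clm:luck} and by \eqref{eq:assume},
\[\sum_{r=0}^Rs_r\ \le\ \frac{4\Lambda}{m\lambda}+\frac{R+1}n\ \le\ \frac R4+\frac12.\]
On the other hand, if $k_p=r$, the phase starts, and $S_r$ does not occur, then $d_p\ge G^{r+1}\tau$. Since $s_r\le q$, \eqref{eq:k} gives
\[\Ex[d_p]\ \ge\ \sum_{r=0}^R\frac{G^{-r}}2\,(q-s_r)\,G^{r+1}\tau\ \ge\ \frac{G\tau}2\left(\frac{R+1}2-\frac R4-\frac12\right)\ =\ \frac{GR\tau}8.\]
Summing over $p$ gives $\sum_p\Ex[d_p]\ge QGR\tau/8=6.25\,\Gamma$, which contradicts \eqref{eq:clock}. So \eqref{eq:assume} is false, and
\[\Lambda>\frac R{16}\cdot\frac Ln=\Omega\left(\frac Ln\cdot\frac{\log n}{\log K}\right).\]
\qed
\end{proof}

\end{document}
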